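\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\tp}{\tilde\psi}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\supp}{supp}

\title[Controlled Euler alignment with large velocities]{Critical thresholds for the controlled Euler alignment system with velocities of arbitrary amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the pressureless Euler alignment system in $\R^n$ with the feedback control $(\bar u-u)/\gamma$. The communication weight is bounded, radially nonincreasing and $C^1$, and its slope has an integrable decreasing majorant. For constant $\bar u$ we obtain critical thresholds that do not involve the amplitude of the initial velocity. The blow-up criterion holds for every $\gamma$, and also without control. The regularity criterion holds once $1/\gamma$ exceeds a constant determined by the weight and the mass. For $n\ge2$ we then find the optimal threshold for the symmetric velocity gradient up to $o(1)$ as $\gamma\to0$, and we show that uniformly expanding data can blow up if the control is weak and the weight vanishes at infinity. Lastly, for strong control, we give a regularity criterion for space-dependent $\bar u$ with bounded gradient.
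\end{abstract}

\maketitle

\section{Introduction}

Velocity alignment, as in the model of Cucker and Smale \cite{CS}, is a basic mechanism of collective motion. When a large group has to be steered towards a prescribed velocity $\bar u$, one adds a control to its hydrodynamic description. Albi, Choi and H\"ack \cite{ACH} derived an instantaneous feedback from an optimal control problem with penalization parameter $\gamma>0$, and arrived at the system
\begin{equation}\label{main}
\begin{aligned}
&\pa_t\rho+\nabla\cdot(\rho u)=0,\qquad x\in\R^n,\quad t>0,\\
&\pa_tu+u\cdot\nabla u=\int_{\R^n}\psi(x-y)(u(y)-u(x))\rho(y)\,dy+\frac1\gamma(\bar u-u).
\end{aligned}
\end{equation}
Here $\rho$ is the density, $u$ the velocity and $\psi$ the communication weight. The value $\gamma=\infty$ gives the uncontrolled system.

Smooth solutions of \eqref{main} may break down, and one looks for critical thresholds that separate global regularity from blow-up. In one dimension, for constant $\bar u$, the solution is global exactly when
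\begin{equation}\label{1d}
\pa_xu_0+\psi\star\rho_0+1/\gamma\ge0;
\end{equation}
see \cite{CCTT} for $\gamma=\infty$ and \cite{ACH} for finite $\gamma$. This condition is one-sided, and it allows velocities of any size. Thresholds are also known for unidirectional flows and their small perturbations \cite{LS}, for radial flows \cite{Tan}, and for constant weights \cite{LT,CT}.

For general data in several dimensions, the thresholds known to us depend on the amplitude
\[
V_0=\sup\{|u_0(x)-u_0(y)|:x,y\in\supp\rho_0\}.
\]
Let $m$ be the total mass. The two-dimensional regularity result \cite[Theorem 3.2]{ACH}, which builds on \cite{TT}, has hypotheses that force
\[
4\sqrt2\,m\|\nabla\psi\|_{L^\infty}V_0\le\big(m\|\psi\|_{L^\infty}+1/\gamma\big)^2,
\]
and that also bound the trace-free part of $\nabla u_0$. Its blow-up counterpart requires both off-diagonal entries of $\nabla u_0$ to exceed a multiple of $V_0$. Without control, He and Tadmor \cite{HT} enlarged the planar subcritical region. Tadmor \cite{T} then proved global regularity in every dimension under a lower bound on the symmetric gradient $\nabla_Su_0$. Both results require $V_0$ to be small. Carrillo, Choi and Tadmor \cite{CCT} developed the Lagrangian formulation and obtained global weak solutions under a large-coupling condition. Choi and Tadmor \cite{CT} gave blow-up criteria in every dimension, under a smallness condition involving $V_0$, the vorticity and $\|\nabla u_0\|_{L^\infty}$.

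In the present work we remove the amplitude from the thresholds. The weight is assumed to be bounded, radially nonincreasing, nonconstant and $C^1$, and the results are expressed through two numbers,
\[
\kappa=\frac1\gamma+m\inf\psi,\qquad \mu=m\int_0^\infty\sup_{|x|\ge r}|\nabla\psi(x)|\,dr,
\]
the second of which is assumed finite. Suppose that $\bar u$ is constant and $\kappa\ge24\mu$. Then, in every dimension, the condition
\begin{equation}\label{intro}
\inf_{x\in\R^n}\lmin(\nabla_Su_0(x))>-\kappa+5\mu
\end{equation}
implies global regularity, however large the amplitude, vorticity and expansion of $u_0$ are. This is a special case of Theorem \ref{thm1}. That theorem also contains a blow-up criterion, which involves $\nabla u_0$ at a single point and is valid for all $\gamma\in(0,\infty]$.

For $n\ge2$, a positive loss such as $5\mu$ in \eqref{intro} is unavoidable, in contrast with \eqref{1d}. Theorem \ref{thm2} shows that the best possible right-hand side is
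\[
-\kappa+m\Lambda+o(1)\qquad\text{as }\gamma\to0,
\]
where $\Lambda>0$ is given by a finite-dimensional extremal problem for $\psi$. It also shows that, when $\kappa/m$ is small, data with $\nabla_Su_0\ge cI$, $c>0$, can blow up. For small $V_0$ the earlier theorems still cover cases that ours do not, in particular regularity when $\kappa<24\mu$.

The new ingredient is an interaction estimate. The equation for $\nabla u$ has a nonlocal forcing, which is usually bounded by $m\|\nabla\psi\|_{L^\infty}V_0$. However, two agents with a large relative velocity stay close only for a short time. We show that the time integral of the forcing is controlled by the lengths of the relative trajectories inside balls, and we bound these lengths independently of the initial velocities.

Section \ref{sec2} fixes the setting. Section \ref{sec3} contains the interaction estimate and the thresholds, and Section \ref{sec4} is devoted to their optimality. In Section \ref{sec5} we treat space-dependent reference velocities, which appear in the simulations of \cite{ACH} but not in its theorems.

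\section{The controlled system and its characteristics}\label{sec2}

Throughout, $\psi\in(C^1\cap W^{1,\infty})(\R^n)$ is nonnegative, radial, nonincreasing in $|x|$ and nonconstant, and
\begin{equation}\label{G}
G:=\int_0^\infty g(r)\,dr<\infty,\qquad\text{where }g(r):=\sup_{|x|\ge r}|\nabla\psi(x)|.
\end{equation}
Condition \eqref{G} holds whenever the radial profile is convex for large $r$. It thus covers $(1+|x|^2)^{-\beta}$ for all $\beta>0$, Gaussians, and compactly supported weights. We put $\tp=\psi-\inf\psi$ and note that $0\le\tp\le G$ and $rg(r)\le G$.

The initial data always satisfy
\begin{equation}\label{data}
0\le\rho_0\in L^\infty(\R^n),\quad \supp\rho_0\text{ compact},\quad u_0\in C^1(\R^n;\R^n),\quad\nabla u_0\in L^\infty,
\end{equation}
and $m=\|\rho_0\|_{L^1}>0$. The field $\bar u$ is $C^1$ with bounded gradient, and $\gamma\in(0,\infty]$. We set
\[
\kappa=\frac1\gamma+m\inf\psi,\qquad\mu=mG,\qquad b(t)=\int_0^te^{-\kappa s}\,ds.
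\]
For a matrix $A$, we write $|A|$ for the operator norm, $A_S$ for the symmetric part, and
\[
d(A)=\min_{|\xi|=1}|A\xi|
\]
for the distance from $A$ to the singular matrices. Also, $(p\otimes q)\xi=(q\cdot\xi)p$.

A \emph{strong solution} on $[0,T)$ is a pair $(\rho,u)$ with the following properties: $u\in C^1(\R^n\times[0,T))$; $\nabla u$ is bounded on $\R^n\times[0,T']$ for each $T'<T$; $\rho(t)$ is the push-forward of $\rho_0$ by the flow of $u$; and the velocity equation holds pointwise. The maximal existence time is denoted by $T^*$.

As in \cite{CCT,CT}, we work with the equation of the characteristics,
\begin{equation}\label{lag}
X''(x,t)=-\int_{\R^n}\psi(z_{xy})z_{xy}'\,\rho_0(y)\,dy+\frac1\gamma\big(\bar u(X(x,t))-X'(x,t)\big),
\end{equation}
where $z_{xy}(t)=X(x,t)-X(y,t)$, $X(x,0)=x$ and $X'(x,0)=u_0(x)$. For $x\in\supp\rho_0$ this is an ordinary differential equation in the space of continuous functions on $\supp\rho_0$. Its vector field is Lipschitz on bounded sets and grows at most linearly, so it has a unique global solution. Once this solution is known, \eqref{lag} is a finite-dimensional equation for each $x\in\R^n$, with a field that is $C^1$ in $(X,X')$ and of linear growth. Hence $X$ and $X'$ are $C^1$ on $\R^n\times[0,\infty)$, and $J=\nabla_xX$ solves
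\begin{equation}\label{J}
J''+(\kappa+\alpha)J'=\Big(F+\frac1\gamma\nabla\bar u(X)\Big)J,\qquad J(0)=I,\quad J'(0)=\nabla u_0,
\end{equation}
where
\[
\alpha(x,t)=\int\tp(z_{xy})\rho_0(y)\,dy,\qquad F(x,t)=-\int z_{xy}'\otimes\nabla\psi(z_{xy})\,\rho_0(y)\,dy.
\]
These coefficients satisfy
\begin{equation}\label{h}
0\le\alpha\le\mu,\qquad |F(x,t)|\le h(x,t):=\int g(|z_{xy}|)\,|z_{xy}'|\,\rho_0(y)\,dy.
\end{equation}

\begin{lemma}\label{lem:crit}
Strong solutions are unique, and the following hold.
\begin{itemize}
\item[(i)] If $\det J(x,t)\le0$ for some $(x,t)$, then $T^*\le t$.
\item[(ii)] If $J^{-1}$ and $J'$ are bounded on $\R^n\times[0,T]$, then $T^*\ge T$, and
\[
\nabla u\circ X=J'J^{-1},\qquad\rho\circ X=\rho_0/\det J.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The flow of a strong solution solves \eqref{lag}, so it equals $X$. This gives uniqueness. It also gives $J'=(\nabla u\circ X)J$, hence $\det J>0$ for $t<T^*$, which is (i). In case (ii), each $X(\cdot,t)$ is a diffeomorphism of $\R^n$ by Hadamard's global inverse function theorem. Then $u=X'\circ X^{-1}$ and the push-forward of $\rho_0$ form a strong solution.
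\end{proof}

\section{Critical thresholds in arbitrary dimension}\label{sec3}

In this section and the next, $\bar u$ is constant. We first estimate $h$, and then compare $J$ with the Jacobian of a linearly damped flow.

\subsection{The interaction estimate}

The first lemma shows that the force which bends a relative trajectory is itself controlled by $h$.

\begin{lemma}\label{lem:rel}
For $x,\tilde x\in\R^n$, the curve $z=z_{x\tilde x}$ satisfies
\[
z''+(\kappa+a)z'=f,\qquad 0\le a\le\mu,\qquad|f|\le\big(h(x,t)+h(\tilde x,t)\big)|z|,
\]
with continuous $a$ and $f$.
\end{lemma}

\begin{proof}
Fix $y$ and put $p=z_{xy}$ and $q=z_{\tilde xy}$, so that $z=p-q$. Then
\[
\psi(p)p'-\psi(q)q'=\min\{\psi(p),\psi(q)\}z'+(\psi(p)-\psi(q))_+\,p'-(\psi(q)-\psi(p))_+\,q'.
\]
If $\psi(p)>\psi(q)$, then $|p|<|q|$, and $\psi(p)-\psi(q)\le g(|p|)(|q|-|p|)$. Hence $(\psi(p)-\psi(q))_+\le g(|p|)|z|$, and likewise $(\psi(q)-\psi(p))_+\le g(|q|)|z|$. Now subtract the equations \eqref{lag} for $x$ and $\tilde x$, and take $a=\int\min\{\tp(p),\tp(q)\}\rho_0(y)\,dy$.
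\end{proof}

Next, a weakly bent curve has length $O(r)$ inside the ball of radius $r$ about the origin, whatever its speed.

\begin{lemma}\label{lem:len}
On a compact interval $\mathcal I$ of length at most $T$, let $z''+(\kappa+a)z'=f$ with $a\ge0$ and $|f|\le k|z|$. Suppose that $b(T)\int_{\mathcal I}k\,dt\le\delta<1$. Then, for every nonincreasing $\varphi\ge0$,
\[
\int_{\mathcal I}\varphi(|z|)|z'|\,dt\le2\,\frac{1+\delta}{1-\delta}\int_0^\infty\varphi(r)\,dr.
\]
\end{lemma}

\begin{proof}
By the layer-cake formula it suffices to take $\varphi=\mathbf 1_{[0,r]}$. We may assume that the curve meets the ball $\{|z|\le r\}$. Let $s_0$ and $s_1$ be the first and last times at which it does, and let $L=\int_{s_0}^{s_1}|z'|\,dt$. Both endpoints lie in the ball, so $|z|\le r+L/2$ on $[s_0,s_1]$.

On this interval write $z'=p+q$, where
\[
p(t)=e^{-\int_{s_0}^t(\kappa+a)}z'(s_0),\qquad q(t)=\int_{s_0}^te^{-\int_s^t(\kappa+a)}f(s)\,ds.
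\]
By Fubini's theorem, $\int|q|\le b(T)\int|f|\le\delta(r+L/2)$. Since $p$ has a fixed direction,
\[
\int|p|=\Big|\int p\Big|\le|z(s_1)-z(s_0)|+\int|q|\le2r+\int|q|.
\]
Therefore $L\le2r+2\delta(r+L/2)$, that is, $L\le2r(1+\delta)/(1-\delta)$.
\end{proof}

The two lemmas together give a closed estimate, with no condition on the size of $u_0$.

\begin{proposition}\label{prop:int}
Let $24\mu\,b(T)\le1$. For all $t_0\ge0$, $x\in\R^n$ and $y\in\supp\rho_0$,
\[
\int_{t_0}^{t_0+T}g(|z_{xy}|)|z_{xy}'|\,dt\le4G,\qquad\int_{t_0}^{t_0+T}h(x,t)\,dt\le4\mu.
\]
If $\kappa\ge24\mu$, both bounds hold with $T=\infty$.
\end{proposition}

\begin{proof}
The set $\Omega=\supp\rho_0\cup\{x\}$ is compact. For $t_0\le t\le t_0+T$ put
\[
H(t)=\max_{\tilde x\in\Omega}\int_{t_0}^th(\tilde x,s)\,ds,\qquad\delta(t)=2b(T)H(t).
\]
The function $\delta$ is continuous and $\delta(t_0)=0$. While $\delta(t)<1$, Lemmas \ref{lem:rel} and \ref{lem:len} give
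\begin{equation}\label{boot}
\int_{t_0}^tg(|z_{\tilde xy}|)|z_{\tilde xy}'|\,ds\le2G\,\frac{1+\delta(t)}{1-\delta(t)}\qquad(\tilde x,y\in\Omega).
\end{equation}
Integrating against $\rho_0(y)\,dy$, we find
\[
\delta\le4\mu b(T)\frac{1+\delta}{1-\delta}\le\frac{1+\delta}{6(1-\delta)},\qquad\text{so that}\qquad(3\delta-1)(2\delta-1)\ge0.
\]
Thus $\delta$ cannot enter $(1/3,1/2)$, and by continuity $\delta\le1/3$. Both bounds now follow from \eqref{boot}. The last assertion holds because $b\le1/\kappa$.
\end{proof}

\begin{remark}\label{rem:bkm}
For every $\kappa\ge0$, the proposition applies on consecutive intervals of length $1/(24\mu)$. By \eqref{J} and Gronwall's inequality, $J$ and $J'$ are therefore bounded on $\R^n\times[0,T]$ for each finite $T$. In particular $T^*>0$. If $T^*<\infty$, then $\int_0^{T^*}\|\nabla u\|_{L^\infty}\,dt=\infty$, since otherwise $J^{-1}$ would be bounded up to $T^*$, and hence slightly beyond it.
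\end{remark}

\subsection{Subcritical and supercritical regions}

For $t>0$ define
\[
\sigma(x,t)=\Big(\int_0^te^{-\int_0^s(\kappa+\alpha(x,r))\,dr}\,ds\Big)^{-1}.
\]
Its reciprocal plays the role of the effective time in \cite{CT}. Since $0\le\alpha\le\mu$, and since $k/(1-e^{-kt})-k$ decreases in $k$,
\begin{equation}\label{sigma}
\kappa<\frac1{b(t)}\le\sigma(x,t)\le\frac{\kappa+\mu}{1-e^{-(\kappa+\mu)t}}\le\frac1{b(t)}+\mu.
\end{equation}
In the next lemma we estimate $J\xi$ by its values at the two ends of the time interval. This keeps the size of $\nabla u_0$ out of the error.

\begin{lemma}\label{lem:jac}
Let $t>0$ and $24\mu\,b(t)\le1$. Then, for all $x$ and all unit vectors $\xi$, with $\sigma=\sigma(x,t)$,
\begin{equation}\label{jac}
\big|\sigma J(x,t)\xi-(\nabla u_0(x)+\sigma I)\xi\big|\le5\mu\max\{1,|J(x,t)\xi|\}.
\end{equation}
In particular,
\begin{equation}\label{low}
|J(x,t)\xi|\ge\min\Big\{1,\ \frac{|(\nabla u_0(x)+\sigma I)\xi|-5\mu}{\sigma}\Big\}.
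\end{equation}
\end{lemma}

\begin{proof}
For $r,\tau\in[0,t]$, let $B(r,\tau)=\int_r^\tau e^{-\int_r^s(\kappa+\alpha)}ds$ if $r\le\tau$, and $B(r,\tau)=0$ otherwise. Then $0\le B\le b(t)$ and $B(0,t)=1/\sigma$. By \eqref{J}, the vector $Y(\tau)=J(x,\tau)\xi$ satisfies
\begin{equation}\label{duh}
Y(\tau)=\xi+B(0,\tau)\nabla u_0\,\xi+\int_0^tB(r,\tau)F(r)Y(r)\,dr.
\end{equation}
With $c=\sigma B(0,\tau)\in[0,1]$ we eliminate $\nabla u_0\,\xi$ and get
\[
Y(\tau)=(1-c)\xi+cY(t)+\int_0^t\big(B(r,\tau)-cB(r,t)\big)F(r)Y(r)\,dr.
\]
The last kernel is at most $b(t)$ in absolute value, and $b(t)\int_0^t|F|\le1/6$ by Proposition \ref{prop:int}. Hence
\[
\max_{[0,t]}|Y|\le\tfrac65\max\{1,|Y(t)|\}.
\]
Now multiply \eqref{duh} at $\tau=t$ by $\sigma$. By \eqref{sigma} we have $\sigma b(t)\le25/24$, so the integral term is at most $\frac{25}{24}\cdot4\mu\cdot\frac65\max\{1,|Y(t)|\}$. This is \eqref{jac}. If $|Y(t)|\le1$, then \eqref{jac} gives \eqref{low}, and otherwise \eqref{low} is trivial.
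\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm1}
Let $n\ge1$, let $\psi$ and the initial data be as in Section \ref{sec2}, and let $\bar u$ be constant.
\begin{itemize}
\item (Subcritical region) Suppose that $\kappa\ge24\mu$ and
\begin{equation}\label{sub}
\inf_{x\in\R^n}\ \inf_{s\ge\kappa}\ d\big(\nabla u_0(x)+sI\big)>5\mu.
\end{equation}
Then $T^*=\infty$, and $\rho$ and $\nabla u$ are bounded on $\R^n\times[0,\infty)$. Condition \eqref{sub} holds in particular under \eqref{intro}.
\item (Supercritical region) Let $\gamma\in(0,\infty]$ be arbitrary. Suppose that, for some $x$ and some $s>\kappa+\mu$ with $s\ge25\mu$,
\begin{equation}\label{super}
\det\big(\nabla u_0(x)+sI\big)<0\qquad\text{and}\qquad d\big(\nabla u_0(x)+sI\big)>5\mu.
\end{equation}
Then the solution blows up, and
\[
T^*\le t_s:=-\frac1{\kappa+\mu}\log\Big(1-\frac{\kappa+\mu}{s}\Big).
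\]
\end{itemize}
\end{theorem}

\begin{proof}
In the subcritical case $\int_0^\infty|F|\,dt\le4\mu\le\kappa/6$. Thus \eqref{duh} and \eqref{J} give
\[
\sup|J|\le\tfrac65\big(1+\|\nabla u_0\|_{L^\infty}/\kappa\big),\qquad\sup|J'|\le\|\nabla u_0\|_{L^\infty}+4\mu\sup|J|,
\]
where the suprema are over $\R^n\times[0,\infty)$. So there is $t_0>0$ with $|J-I|\le1/2$ for $t\le t_0$. For $t\ge t_0$ we have $\kappa<\sigma\le1/b(t_0)+\mu$, and \eqref{low} and \eqref{sub} bound $d(J)$ from below, uniformly in $x$ and $t$. Lemma \ref{lem:crit}(ii) gives the conclusion. Moreover, \eqref{intro} implies \eqref{sub} because $d(A)\ge\lmin(A_S)$.

In the supercritical case, \eqref{sigma} shows that $\sigma(x,t)\to\infty$ as $t\to0$ and that $\sigma(x,t_s)\le s$. Choose $t\le t_s$ with $\sigma(x,t)=s$. Then $1/b(t)\ge s-\mu\ge24\mu$, so Lemma \ref{lem:jac} applies. Put $A_0=\nabla u_0(x)+sI$ and $A_1=sJ(x,t)$. If a convex combination of $A_0$ and $A_1$ annihilated a unit vector $\xi$, we would have
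\[
|A_1\xi-A_0\xi|=|A_0\xi|+|A_1\xi|>5\mu+25\mu|J\xi|,
\]
contrary to \eqref{jac}. Hence $\det A_1$ has the sign of $\det A_0$. So $\det J(x,t)<0$, and Lemma \ref{lem:crit}(i) applies.
\end{proof}

\begin{remark}
For a constant weight, the Jacobian degenerates exactly when $\nabla u_0$ has a real eigenvalue below $-\kappa$; see \cite{LT} and \cite[Proposition 3.1]{CT}. Condition \eqref{sub} replaces the spectrum by the $5\mu$-pseudospectrum \cite{TE}. The detection of blow-up by a sign change of $\det J$ follows \cite{CT}.

Suppose that $\nabla u_0$ is symmetric, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and that $\kappa\ge24\mu$. The theorem gives regularity if $\inf\lambda_1>-\kappa+5\mu$. It gives blow-up if $\lambda_1<-\kappa-6\mu$ and $\lambda_2-\lambda_1>10\mu$ at one point: take $s$ slightly below $-\lambda_1-5\mu$. The distance $11\mu$ between the two bounds on $\lambda_1$ depends neither on $\gamma$ nor on $u_0$.
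\end{remark}

\section{The optimal threshold for the symmetric gradient}\label{sec4}

Let $n\ge2$, and fix $\psi$ and $m$. The best one-sided threshold is $-\theta_*$, where
\[
\theta_*=\sup\{\theta\in\R:\ T^*=\infty\text{ for all data \eqref{data} of mass $m$ with }\nabla_Su_0\ge-\theta I\}
\]
and $\sup\emptyset=-\infty$. We describe it by two constants that depend only on the weight. The first is
\[
\Lambda=-\inf\big\{\lmin\big(\cK(z,w)_S\big):\ z,w\in\R^n,\ z\cdot(z+w)\ge0\big\},
\]
where
\[
\cK(z,w)=\int_0^1\Big(\tp(z+\tau w)I-(1-\tau)\,w\otimes\nabla\psi(z+\tau w)\Big)d\tau.
\]
The second, in terms of the radial profile of $\psi$, is
\[
\Lambda_0=\sup_{r>0}\frac{\sqrt{\tp(r)^2+A(r)^2}-\tp(r)}2,\qquad A(r)=\int_0^\infty\frac{r\,|\psi'(\sqrt{r^2+s^2})|}{\sqrt{r^2+s^2}}\,ds.
\]
Since $\psi$ is nonconstant, $\Lambda_0>0$.

To compare the two, put
\[
K(z,e)=-\int_0^\infty e\otimes\nabla\psi(z+se)\,ds\qquad\text{for }|e|=1,\ z\cdot e\ge0.
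\]
The integrand is bounded by $g(s)$. Hence $K$ is continuous, and $\cK(z,Re)\to K(z,e)$ as $R\to\infty$. If $e_1$ is a unit vector orthogonal to $e$, then
\begin{equation}\label{K}
\begin{aligned}
K(re_1,e)&=\tp(r)\,e\otimes e+A(r)\,e\otimes e_1,\\
\lmin\big(K(re_1,e)_S\big)&=\tfrac12\Big(\tp(r)-\sqrt{\tp(r)^2+A(r)^2}\Big).
\end{aligned}
\end{equation}
Also, the integral of $|\nabla\psi|$ along any line is at most $2G$. Thus $0<\Lambda_0\le\Lambda\le2G$.

\subsection{Blow-up caused by a fast cluster}

Our examples consist of a heavy cluster near a point $-z$ and a light cluster near the origin. Let $\varrho$ be a smooth probability density supported in the unit ball, with $\varrho(0)>0$. For $0<\delta<1$ put $\varrho_\delta=\delta^{-n}\varrho(\cdot/\delta)$ and
\begin{equation}\label{rho}
\rho_0^\delta=(1-\delta)m\,\varrho_\delta(\cdot+z)+\delta m\,\varrho_\delta.
\end{equation}
The velocities come from the following lemma.

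\begin{lemma}\label{lem:data}
\begin{itemize}
\item[(i)] Given a matrix $N$ and $\eta>0$, there is a matrix $P$ with $P_S\ge-(\lmin(N_S)+\eta)I$ such that $P+N$ is symmetric, with one negative and $n-1$ positive eigenvalues.
\item[(ii)] Given a matrix $M$ and vectors $z,v$ with $z\cdot(v-Mz)>0$, there is a smooth $u_0$ with bounded gradient such that
\[
\nabla_Su_0\ge M_S,\qquad\nabla u_0(0)=M,\qquad u_0(0)=0,\qquad u_0(-z)=-v.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\xi$ be a unit eigenvector for $\lmin(N_S)$. Take $P=-N-\eta\,\xi\otimes\xi+c(I-\xi\otimes\xi)$ with $c>0$ large.

(ii) Let $p=Mz-v$, so that $c:=-p\cdot z>0$. Choose a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. The field $u_0(x)=Mx+\chi(p\cdot x/c)\,p$ has gradient $M+c^{-1}\chi'\,p\otimes p$ and has the required properties.
\end{proof}

\begin{proposition}\label{prop:fast}
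For every $\gamma\in(0,\infty]$ we have $\theta_*\le\kappa-m\Lambda_0$.
\end{proposition}

\begin{proof}
Let $\eta>0$. By \eqref{K} and continuity, there are $z,e$ with $z\cdot e>0$ such that $N=mK(z,e)$ satisfies $\lmin(N_S)\le-m\Lambda_0+\eta$. Take $P$ from Lemma \ref{lem:data}(i). For large $R$, take $u_0$ from part (ii) with $M=P-\kappa I$ and $v=Re$. Then
\[
\nabla_Su_0\ge(-\kappa+m\Lambda_0-2\eta)I.
\]
It suffices to show that $(\rho_0^\delta,u_0)$ blows up for suitable $R$ and $\delta$.

First let $\delta=0$, so that all the mass sits at $-z$. The curve $\zeta=X(0,\cdot)-X(-z,\cdot)$ solves $\zeta''=-(\kappa+m\tp(\zeta))\zeta'$. Hence $\zeta(t)=z+s(t)e$, with $s(0)=0$ and $s'(t)\ge R\exp(-(\kappa+\mu)t)$. At $x=0$ the coefficients of \eqref{J} are
\[
\alpha=m\tp(z+se),\qquad F=-ms'\,e\otimes\nabla\psi(z+se).
\]
So $\int_0^\infty|F|\,dt\le\mu$, and for each $t>0$, as $R\to\infty$,
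\[
\alpha(t)\to0,\qquad\int_0^tF\to N,\qquad\int_t^\infty|F|\to0.
\]
By Gronwall's inequality, $J$ and $J'$ at $x=0$ are bounded on bounded time intervals, uniformly in $R$. In particular $|J(t)-I|\le Ct$ there. It follows that
\[
J'(t)+\kappa J(t)=P+\int_0^t(FJ-\alpha J')\,d\tau\longrightarrow P+N
\]
boundedly for $t>0$. Thus $J(t)\to\exp(-\kappa t)I+b(t)(P+N)$. This limit has negative determinant for large $t$, also when $\kappa=0$. Fix such a $t$, and then fix $R$ so large that $\det J(0,t)<0$.

For $\delta>0$, label the two clusters by $-z+\delta y$ and $\delta y$ with $|y|\le1$. Then \eqref{lag} becomes a differential equation in the space of continuous functions on two copies of the closed unit ball. Its vector field and its initial values depend continuously on $\delta\in[0,1)$, and at $\delta=0$ it reduces to the system just studied. Therefore $\alpha(0,\cdot)$ and $F(0,\cdot)$ converge uniformly on $[0,t]$ as $\delta\to0$, and so does $J(0,\cdot)$. Hence $\det J(0,t)<0$ for small $\delta>0$, and Lemma \ref{lem:crit}(i) applies.
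\end{proof}

\subsection{The limit of strong control}

In this subsection
\[
\e=\mu/\kappa\le1/24,\qquad\tau=\tau(t)=1-e^{-\kappa t}.
\]
We show that relative trajectories are nearly straight, and use this to expand $J$ uniformly over a class of data of unbounded size.

\begin{lemma}\label{lem:str}
Let $Y''+(\kappa+a)Y'=f$ on $[0,\infty)$, with $0\le a\le\mu$, $|f|\le k|Y|$ and $\int_0^\infty k\le8\mu$. Put $w=Y'(0)/\kappa$ and $\ell=Y(0)+\tau w$. Then
\[
E(t):=\int_0^t|Y'-\ell'|\,ds\le15\e\big(|Y(0)|+\tau(t)|w|\big).
\]
\end{lemma}

\begin{proof}
We have $(Y-\ell)''+\kappa(Y-\ell)'=f-aY'$, with zero initial values. Hence
\[
E(t)\le\frac1\kappa\int_0^t(k|Y|+\mu|Y'|)\,ds\le9\e\big(|Y(0)|+\tau(t)|w|+E(t)\big).
\]
The claim follows since $1-9\e\ge5/8$.
\end{proof}

Define the matrix
\[
\cE(x)=\nabla u_0(x)+\kappa I+\int\cK\Big(x-y,\frac{u_0(x)-u_0(y)}\kappa\Big)\rho_0(y)\,dy.
\]
When $n=1$, an integration by parts gives $\cK(z,w)=\tp(z)$, so that $\cE$ is exactly the left-hand side of \eqref{1d}.

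\begin{proposition}\label{prop:exp}
There are an absolute constant $C$ and a function $\omega$, depending only on $\psi$ and $m$, with $\omega(\e)\to0$ as $\e\to0$, such that the following holds. Let $\e\le90^{-2}$, $\nabla_Su_0\ge-\kappa I$ and $R\ge1$. If $|\xi|=1$ and $|(\nabla u_0(x)+\kappa I)\xi|\le R\mu$, then for all $t\ge0$
\[
\big|\kappa J(x,t)\xi-\kappa e^{-\kappa t}\xi-\cE(x)\xi\big|\le\omega(\e)+CR\mu\big(\e+(1+\kappa t)e^{-\kappa t}\big).
\]
\end{proposition}

\begin{proof}
Put $Q=\int_0^\infty e^{-\kappa s}(\kappa\alpha I+F)(x,s)\,ds$.

\emph{Step 1: reduction to $Q$.} Let $Y=J(x,\cdot)\xi$ and $Y_*=e^{-\kappa t}\xi$. In Lemma \ref{lem:str} we have $|w|\le1+R\e$ and $\ell-Y_*=\tau(\nabla u_0+\kappa I)\xi/\kappa$. Therefore
\[
\sup_{t\ge0}|Y-Y_*|\le\int_0^\infty|Y'-Y_*'|\,dt\le CR\e.
\]
Integrating $Y''+\kappa Y'=FY-\alpha Y'$ gives
\[
\kappa Y(t)=\kappa e^{-\kappa t}\xi+\tau(\nabla u_0+\kappa I)\xi+\int_0^t\big(1-e^{-\kappa(t-s)}\big)(FY-\alpha Y')\,ds.
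\]
Replacing $\tau$ by $1$ costs at most $R\mu e^{-\kappa t}$. Replacing $Y$ by $Y_*$ in the integral costs at most $CR\mu\e$, and turns the integral into
\[
\int_0^t(e^{-\kappa s}-e^{-\kappa t})(F+\kappa\alpha I)\xi\,ds.
\]
This differs from $Q\xi$ by at most
\[
\int_0^\infty\min\{e^{-\kappa s},e^{-\kappa t}\}(|F|+\kappa\mu)\,ds\le\mu(5+\kappa t)e^{-\kappa t}.
\]
It remains to show that $Q$ is within $\omega(\e)$ of the integral in the definition of $\cE(x)$.

\emph{Step 2: comparison with straight lines.} For a curve $z$ set
\[
\mathcal Q[z]=\int_0^\infty e^{-\kappa t}\big(\kappa\tp(z)I-z'\otimes\nabla\psi(z)\big)dt,
\]
so that $Q=\int\mathcal Q[z_{xy}]\rho_0(y)\,dy$. Fix $y\in\supp\rho_0$ and write
\[
z=z_{xy},\qquad z_0=x-y,\qquad w=\frac{u_0(x)-u_0(y)}\kappa,\qquad\ell=z_0+\tau w.
\]
A change of variables gives $\mathcal Q[\ell]=\cK(z_0,w)$. So we must estimate $\mathcal Q[z]-\mathcal Q[\ell]$ uniformly.

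Define $t_1$ by $e^{-\kappa t_1}=\sqrt\e$. By Proposition \ref{prop:int}, the times $t\ge t_1$ contribute at most $5G\sqrt\e$ to $\mathcal Q[z]$. They contribute at most $3G\sqrt\e$ to $\mathcal Q[\ell]$.

The hypothesis $\nabla_Su_0\ge-\kappa I$ gives $z_0\cdot(z_0+w)\ge0$. Since $\ell=(1-\tau)z_0+\tau(z_0+w)$, we get
\[
|\ell|^2\ge(1-\tau)^2|z_0|^2+\tau^2|z_0+w|^2.
\]
For $t\le t_1$ this yields $|z_0|+\tau|w|\le2|z_0|+\tau|z_0+w|\le3|\ell|/\sqrt\e$. By Lemmas \ref{lem:rel} and \ref{lem:str}, with $\delta=45\sqrt\e\le1/2$,
\begin{equation}\label{close}
|z(t)-\ell(t)|\le\int_0^t|z'-\ell'|\,ds\le\delta|\ell(t)|\qquad(t\le t_1).
\end{equation}
In particular, the segment from $\ell(t)$ to $z(t)$ stays at distance at least $|\ell(t)|/2$ from the origin. There are three errors to estimate on $[0,t_1]$.

First, $|\tp(z)-\tp(\ell)|\le\delta|\ell|\,g(|\ell|/2)\le2\delta G$.

Second, apply \eqref{close} at the last time $t\le t_1$ with $|\ell(t)|\le r$. This shows that the integral of $|z'-\ell'|$ over $\{t\le t_1:|\ell(t)|\le r\}$ is at most $\delta r$. By the layer-cake formula,
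\[
\int_0^{t_1}|z'-\ell'|\,|\nabla\psi(z)|\,dt\le\delta\int_0^\infty g(r/2)\,dr=2\delta G.
\]

Third, let
\[
g_\delta(r)=\sup\{|\nabla\psi(p)-\nabla\psi(q)|:\ |q|\ge r,\ |p-q|\le\delta|q|\}.
\]
This function is nonincreasing, and Lemma \ref{lem:len} applied to $\ell$, with $f=0$, gives
\[
\int_0^{t_1}|\ell'|\,|\nabla\psi(z)-\nabla\psi(\ell)|\,dt\le2\int_0^\infty g_\delta(r)\,dr.
\]
We have $g_\delta(r)\le2g(r/2)$. Also $g_\delta\to0$ as $\delta\to0$, because $\nabla\psi$ is continuous and vanishes at infinity. By dominated convergence,
\[
\omega(\e):=m\Big(8G\sqrt\e+4\delta G+2\int_0^\infty g_\delta(r)\,dr\Big)\longrightarrow0,
\]
and the proof is complete.
\end{proof}

These results give the following description of $\theta_*$.

\begin{theorem}\label{thm2}
Let $n\ge2$, let $\psi$ be as in Section \ref{sec2}, let $m>0$, and let $\bar u$ be constant.
\begin{itemize}
\item[(i)] For all $\gamma\in(0,\infty]$ we have $\theta_*\le\kappa-m\Lambda_0$. In particular, if $\kappa<m\Lambda_0$, there are smooth data with $\nabla_Su_0\ge cI$, $c>0$, that blow up.
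\item[(ii)] If $\kappa\ge24\mu$, then $\theta_*\ge\kappa-5\mu$.
\item[(iii)] As $\gamma\to0$, with $\psi$ and $m$ fixed,
\[
\theta_*=\frac1\gamma+m\inf\psi-m\Lambda+o(1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Proposition \ref{prop:fast} and Theorem \ref{thm1}. For (iii), fix $0<\eta<m\Lambda/2$.

\emph{Lower bound.} Suppose that $\nabla_Su_0\ge(-\kappa+m\Lambda+\eta)I$. Then every pair $(z,w)$ occurring in $\cE$ satisfies $z\cdot(z+w)\ge0$, and so $\cE_S\ge\eta I$. Fix $x$ and a unit vector $\xi$.

Assume first that $|(\nabla u_0(x)+\kappa I)\xi|\le6\mu$. We use Proposition \ref{prop:exp} with $R=6$, together with
\[
6C\mu(1+\kappa t)\le\kappa+9C^2\mu\e(1+\kappa t)^2,\qquad(1+\kappa t)^2e^{-\kappa t}\le2.
\]
This gives
\[
\kappa\,\xi\cdot J(x,t)\xi\ge\eta-\omega(\e)-(6C+18C^2)\mu\e\ge\eta/2
\]
for all $t$, provided that $\e$ is small in terms of $\eta$, $\psi$ and $m$ only.

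Assume instead that $|(\nabla u_0(x)+\kappa I)\xi|>6\mu$. Since $\xi\cdot(\nabla u_0+\kappa I)\xi\ge0$, the quantity $|(\nabla u_0+sI)\xi|$ increases for $s\ge\kappa$. So \eqref{low} gives $|J\xi|\ge\min\{1,\mu/\sigma\}$.

As in the proof of Theorem \ref{thm1}, these two bounds show that $J^{-1}$ is uniformly bounded, and hence that $T^*=\infty$. Thus $\theta_*\ge\kappa-m\Lambda-\eta$ for small $\gamma$.

\emph{Upper bound.} The set $\{z\cdot(z+w)>0\}$ is dense in $\{z\cdot(z+w)\ge0\}$, and $\cK$ is continuous. So we can choose $z,w$ with $z\cdot(z+w)>0$ such that $N=m\cK(z,w)$ satisfies $\lmin(N_S)\le-m\Lambda+\eta$. Lemma \ref{lem:data}(i) gives a matrix $P$, independent of $\gamma$, with
\[
P_S\ge(m\Lambda-2\eta)I\ge0,\qquad\det(P+N)<0.
\]
Let $M=P-\kappa I$ and $v=\kappa w$. Then $z\cdot(v-Mz)=\kappa\,z\cdot(z+w)-z\cdot Pz$ is positive for small $\gamma$. Take $u_0$ from Lemma \ref{lem:data}(ii) and the density from \eqref{rho}. For fixed $\gamma$ we have $\cE(0)\to P+N$ as $\delta\to0$.

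Proposition \ref{prop:exp} applies at $x=0$ to every unit vector, with $R=\max\{1,|P|/\mu\}$. For each sufficiently small $\gamma$, we can therefore choose $\delta$ small and $t$ large so that $\kappa J(0,t)$ is close enough to $P+N$ to have negative determinant. These data blow up, so $\theta_*\le\kappa-m\Lambda+2\eta$. Since $\eta$ is arbitrary, (iii) follows.
\end{proof}

\begin{remark}
In both constructions the Jacobian degenerates at a point where $\rho_0>0$. The linear growth of $u_0$ is inessential when $\theta\ge0$. Indeed, multiply $u_0$ by a cutoff $0\le\chi\le1$ that equals $1$ near $\supp\rho_0$ and has $\sup(1+|x|)|\nabla\chi|$ small. This leaves $J(0,\cdot)$ unchanged and weakens the bound $\nabla_Su_0\ge-\theta I$ by an arbitrarily small amount. Hence (iii) is also true for the class of smooth compactly supported velocities.
\end{remark}

\section{Space-dependent reference velocities}\label{sec5}

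Now let $\bar u=\bar u(x)$, and put $\nu=\|\nabla\bar u\|_{L^\infty}/\gamma$. Relative motion need not die out in this case, so we apply the interaction estimate on successive time intervals.

\begin{lemma}\label{lem:win}
Suppose that $\kappa\ge48\mu$ and $4\nu\le\kappa^2$. Then, for all $x$ and $0\le s\le t$,
\[
\int_s^th(x,r)\,dr\le6\mu\big(1+\kappa(t-s)\big).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:rel} now holds with $|f|\le(\nu+h(x,t)+h(\tilde x,t))|z|$. On an interval of length $1/\kappa$, we repeat the proof of Proposition \ref{prop:int} with $\delta=\frac14+2H/\kappa$. This choice is admissible in Lemma \ref{lem:len}, because $b\le1/\kappa$ and $\nu/\kappa^2\le1/4$. While $\delta<1$ we obtain $H\le2\mu(1+\delta)/(1-\delta)$. Hence
\[
\delta-\frac14\le\frac{1+\delta}{12(1-\delta)},\qquad\text{so that}\qquad(2\delta-1)(3\delta-2)\ge0.
\]
Since $\delta$ starts at $1/4$, it stays at most $1/2$, and $H\le6\mu$. Finally, $[s,t]$ is covered by at most $1+\kappa(t-s)$ intervals of length $1/\kappa$.
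\end{proof}

We combine this bound with a Riccati inequality of the kind used in \cite{T}.

\begin{theorem}\label{thm3}
Let $n\ge1$, and let $\psi$, $\bar u$ and the initial data be as in Section \ref{sec2}. Suppose that $\kappa\ge48\mu$ and $\Delta:=\kappa^2-4\nu-24\kappa\mu>36\mu^2$. If
\[
\inf_{x\in\R^n}\lmin(\nabla_Su_0(x))>-\frac{\kappa+\sqrt\Delta}2+6\mu,
\]
then $T^*=\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:win} and Gronwall's inequality, $J$ and $J'$ are bounded on $\R^n\times[0,T]$ for each finite $T$. Fix $x$ and a unit vector $\xi$, and let $Y=J(x,\cdot)\xi$. While $Y\ne0$, put $\lambda=Y\cdot Y'/|Y|^2$. By \eqref{J} and the inequality $|Y'|^2\ge\lambda^2|Y|^2$,
\[
\lambda'\ge-\lambda^2-(\kappa+\alpha)\lambda-\nu-h.
\]
The roots of $\lambda^2+\kappa\lambda+\nu+6\kappa\mu$ are $\lambda_\pm=(-\kappa\pm\sqrt\Delta)/2$, and both are negative. Hence $\lambda'\ge6\kappa\mu-h$ whenever $\lambda_-\le\lambda\le\lambda_+$.

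By hypothesis there is $\lambda_*\in(\lambda_-+6\mu,\lambda_+]$ with $\lambda(0)\ge\lambda_*$. Suppose that $\lambda$ falls below $\lambda_*-6\mu$. Then there are $s<t$ with $\lambda(s)=\lambda_*$, $\lambda(t)<\lambda_*-6\mu$, and $\lambda_-\le\lambda\le\lambda_*$ on $[s,t]$. But Lemma \ref{lem:win} gives
\[
\lambda(t)-\lambda(s)\ge6\kappa\mu(t-s)-\int_s^th\,dr\ge-6\mu,
\]
a contradiction. Thus $(\log|Y|)'=\lambda>-\kappa$. So $Y$ never vanishes, and $|J^{-1}|\le e^{\kappa t}$. Lemma \ref{lem:crit}(ii) completes the proof.
\end{proof}

\begin{remark}
For fixed $\psi$, $m$ and $\bar u$, the conditions on $\kappa$ and $\Delta$ hold for all small $\gamma$. The terms that do not contain $\mu$ are those of the exactly solvable case of a constant weight and $\bar u(x)=-\gamma\nu x$. There $J''+\kappa J'+\nu J=0$. For $u_0(x)=\lambda x$, the Jacobian vanishes in finite time if $4\nu>\kappa^2$, or if $4\nu\le\kappa^2$ and $\lambda<-(\kappa+\sqrt{\kappa^2-4\nu})/2$.
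\end{remark}

\section{Conclusions}

For constant $\bar u$ and $\kappa\ge24\mu$, a one-sided bound on the initial velocity gradient gives global regularity for \eqref{main} in every dimension, with no restriction on the size of the velocity. For $n\ge2$ the optimal bound is strictly more demanding than in one dimension, and we have computed it in the limit of strong control. The blow-up criterion needs no control at all.

Some questions remain open. We do not know the exact value of $\theta_*$ for a fixed $\gamma$, or whether $\theta_*>-\infty$ for all $\kappa$. Condition \eqref{super} does not detect a compression that is nearly isotropic in an even number of directions. It would also be of interest to extend the interaction estimate to singular weights and to the full optimal control problem of \cite{ACH}.

\end{document}
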